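# Scores Determine Embeddings: A Dimension-Free Converse for Geometric Distillation in Information Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A small retriever can be distilled from a large one by matching either its scores or its embeddings. Matching embeddings implies matching scores. We prove a converse that does not depend on the embedding dimensions, the corpus size or any condition number. Let embeddings have norm at most $K$, and let $B=K^2$. At a cost of $\eta$ in KL divergence, the query embeddings of any teacher can be replaced by *canonical* ones that work with the same document index. Every student with softmax distillation error $\varepsilon$ recovers these embeddings through a Lipschitz head, to within $K\sqrt{(1+2B)\varepsilon/\eta}$. The same head lets the student use the teacher's index with error $\eta+(4+8B)\varepsilon$. Both rates are optimal up to constants, whereas linear heads lose a factor exponential in $B$. It follows that training on embeddings alone attains error $O(\sqrt{\varepsilon})$ whenever score distillation can attain $\varepsilon$, and no choice of target embeddings improves the square root. We also determine the optimal rate for logit matching in the maximum norm.

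## 1 Introduction

Neural information retrieval (IR) relies heavily on *dual-encoder* (DE) models, which score a query and a document by the inner product of their embeddings (Karpukhin et al., 2020). Documents are indexed offline, but queries must be encoded at serving time. Large DE models are therefore often compressed by *knowledge distillation* (Hinton et al., 2015), traditionally by training a student to reproduce the teacher's scores.

Kim et al. (2023) proposed EmbedDistill, which also trains the student to reproduce the teacher's embeddings through a projection layer. They bound the teacher-student generalization gap using the fact that close embeddings produce close scores. They further recommend an *asymmetric* student, which searches the teacher's document index. In several of their experiments, this student does well with no score loss at all. Their analysis runs in one direction, which suggests the following question:

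> *If a student matches the teacher's scores, must it already contain the teacher's embeddings?*

Read literally, the answer is no. The teacher's embeddings may have components that hardly affect any score. Moreover, two models with nearly equal softmax outputs need not be linearly related (Nielsen et al., 2025). We show that these are the only obstacles. We remove the first by adjusting the teacher's embeddings once, before any student is chosen. We remove the second by replacing the projection layer with a Lipschitz map.

Our contributions are as follows.

- We prove that softmax score matching implies embedding matching, query by query, under a norm bound alone. The same theorem shows that inheriting the teacher's index multiplies the student's error by at most $O(1+B)$, up to an arbitrarily small additive term (Sec. 3).
- We prove a converse for logit matching in any norm. In the maximum norm it aligns both encoders (Sec. 3).
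- We compute the canonical embeddings by one Euclidean projection. We show that they make embedding-only training competitive with score distillation, which the original embeddings do not (Sec. 4).
- We give matching lower bounds, and show that no choice of embeddings rescues linear heads (Sec. 5).

Earlier quantitative results align two models by a linear map (Maystre et al., 2025; Gupta et al., 2026; Nielsen et al., 2026). They depend on the dimension or on non-degeneracy conditions, and for the KL loss also on the smallest output probability. We remove all of these by making the two changes above, and we prove that each change is necessary.

## 2 Background

Let $\mathcal Q$ and $\mathcal D$ be finite sets of queries and documents, with $N=|\mathcal D|$. We write $\mathbb E_q$ for the mean under a query distribution, $|\cdot|$ for the Euclidean norm, and $\log$ for the natural logarithm.

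### 2.1 Dual encoders, heads and targets

The teacher has encoders $F:\mathcal Q\to\mathbb R^k$ and $G:\mathcal D\to\mathbb R^k$. A student has encoders $f:\mathcal Q\to\mathbb R^r$ and $g:\mathcal D\to\mathbb R^r$, where $r$ is arbitrary. As in Kim et al. (2023), all embeddings have norm at most $K$. Scores thus lie in $[-B,B]$, where $B=K^2$. Any softmax temperature is absorbed into $K$.

Let $\mathbb B$ be the closed ball of radius $K$ in $\mathbb R^k$. We write $Gu=(\langle u,G(d)\rangle)_{d\in\mathcal D}$ for the score vector of an embedding $u$, and define $gx$ likewise.

A *head* is a map $\phi:\mathbb R^r\to\mathbb R^k$. It turns $(f,g)$ into the asymmetric student $(\phi\circ f,G)$. A *target* is a map $\tilde F:\mathcal Q\to\mathbb B$. The embedding matching loss is
$$R_{\rm Emb}=\mathbb E_q\,|\phi(f(q))-\tilde F(q)|.$$
EmbedDistill takes $\tilde F=F$ and uses a projection layer for $\phi$.

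### 2.2 Score-based distillation losses

**Softmax loss.** Fix a finitely supported distribution $\nu$ over lists of documents, independent of the query. Let $P_u$ be the joint law of a list drawn from $\nu$ and a position drawn from the softmax of $Gu$ on that list. Define $P^{\rm s}_x$ in the same way from $gx$. The student's error is its excess cross-entropy,
$$\varepsilon(q)={\rm KL}\big(P_{F(q)}\,\|\,P^{\rm s}_{f(q)}\big).$$
This covers the full softmax and the softmax over random lists. It also covers binary cross-entropy, by pairing a document with a dummy embedded at zero. A target is *$\eta$-faithful* if ${\rm KL}(P_{F(q)}\|P_{\tilde F(q)})\le\eta$ for all $q$.

**Logit loss.** Given a norm $\|\cdot\|$ on $\mathbb R^{\mathcal D}$, the student's error is $e(q)=\|gf(q)-GF(q)\|$. Here a target is *$\eta$-faithful* if $\|G\tilde F(q)-GF(q)\|\le\eta$ for all $q$.

## 3 From scores to embeddings: A dimension-free converse

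The order of quantifiers matters in our main result: one target serves every student. Proofs for this section are in Appendix A.

**Theorem 3.1 (Softmax loss).** *For every teacher and every $\eta>0$, there is an $\eta$-faithful target $\tilde F$ with the following property. Every student has a head $\phi:\mathbb R^r\to\mathbb B$, with Lipschitz constant at most $L_\eta=\frac B2\sqrt{(1+2B)/\eta}$, such that for all $q$,*
$$|\phi(f(q))-\tilde F(q)|\le K\sqrt{\frac{(1+2B)\,\varepsilon(q)}{\eta}},\tag{1}$$
$${\rm KL}\big(P_{F(q)}\,\|\,P_{\phi(f(q))}\big)\le\eta+(4+8B)\,\varepsilon(q).\tag{2}$$

By Eq. 1, a student trained only on scores encodes a query representation that retrieves almost as well as the teacher's. Averaging gives $R_{\rm Emb}\le K\sqrt{(1+2B)\,\mathbb E_q\varepsilon(q)/\eta}$ under any query distribution. Eq. 2 bounds what the student loses by giving up its own document encoder.

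For logit losses, the rate depends on the norm. A metric space $(Y,\rho)$ has *Markov type 2 with constant $M$* (Ball, 1992) if
$$\mathbb E\,\rho(Z_t,Z_0)^2\le M^2t\;\mathbb E\,\rho(Z_1,Z_0)^2\qquad(t=1,2,\dots)$$
for every stationary reversible Markov chain $(Z_t)$ on a finite subset of $Y$. Euclidean spaces have $M=1$. For $2\le p<\infty$, the space $\ell_p$ has $M\le4\sqrt{p-1}$ (Naor et al., 2006). For $p=2+\log N$, the $\ell_p$ and maximum norms on $\mathbb R^N$ differ by a factor of at most $e$. The maximum norm therefore has $M\le11\sqrt{1+\log N}$.

**Theorem 3.2 (Logit loss).** *Let $\|\cdot\|$ have Markov type 2 with constant $M$, and let $\eta>0$. Let $\omega$ be either of the functions*
$$\omega(t)=\sqrt{2t/\eta}\qquad\text{or}\qquad\omega(t)=2Mt/\eta.$$
*Every teacher has an $\eta$-faithful target $\tilde F$ with the following property. Every student has a head satisfying $|\phi(x)-\phi(x')|\le K\omega(\|gx-gx'\|)$ and, for all $q$,*
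$$|\phi(f(q))-\tilde F(q)|\le K\omega(e(q)),\qquad\|G\phi(f(q))-GF(q)\|\le\eta+2e(q).$$

The generalization bound of Kim et al. (2023) has one misalignment term for queries and one for documents. Both can be made small at once.

**Corollary 3.3 (Both encoders).** *For every teacher and $\eta>0$, there is a DE model $(\tilde F,\tilde G)$ whose scores are all within $2\eta$ of the teacher's, with the following property. Every student whose scores are all within $\varepsilon$ of the teacher's has $\frac12$-Hölder heads $\phi,\psi$ such that, for all $q$ and $d$,*
$$\max\big\{|\phi(f(q))-\tilde F(q)|,\ |\psi(g(d))-\tilde G(d)|\big\}\le K\sqrt{2\varepsilon/\eta}.$$

## 4 Distillation with a canonical target

We now describe the target of Theorem 3.1 and its use in training.

### 4.1 Constructing the target

Let $h(u)=\sqrt{P_u}$, taken coordinatewise, so that $|h(u)|=1$. Let $\mathcal U\subseteq\mathbb B$ be any compact set containing $F(\mathcal Q)$. Put
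$$\tau^2=\frac{\eta}{(1+2B)K^2},\qquad \mathcal Z={\rm conv}\{(h(u),\tau u):u\in\mathcal U\}.$$
Define $a(y)$ and $\Psi(y)$ by the Euclidean projection
$$\big(a(y),\,\tau\Psi(y)\big)={\rm Proj}_{\mathcal Z}(2y,0).\tag{3}$$
The canonical target and the head are
$$\tilde F(q)=\Psi\big(h(F(q))\big),\qquad\phi(x)=\Psi\big(\sqrt{P^{\rm s}_x}\big).\tag{4}$$

With $\mathcal U=\mathbb B$, the map $\Psi$ depends on the teacher only through its index. With $\mathcal U=F(\mathcal Q)$, Eq. 3 is a quadratic program over a simplex. For a unit vector $y$, it returns the mean of a random teacher embedding $V$ whose law minimizes
$$\mathbb E|h(V)-y|^2+|\mathbb Eh(V)-y|^2+\tau^2|\mathbb EV|^2.$$
The first term, which comes from the factor 2 in Eq. 3, confines the average to embeddings with similar outputs. The other two make the average a Lipschitz function of $y$.

### 4.2 Embedding-only distillation

Let $\mathcal F$ be any class of query encoders, and let
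$${\rm OPT}(\mathcal F)=\inf_{f\in\mathcal F}\ \inf_g\ \mathbb E_q\,\varepsilon(q).$$
This is the best error of score distillation when the document encoder is restricted only by the norm bound.

*Embedding-only distillation* instead minimizes $\mathbb E_q|\phi(f(q))-\tilde F(q)|^2$ over $f\in\mathcal F$ and $L$-Lipschitz heads with values in $\mathbb B$. Its error is $\mathbb E_q{\rm KL}(P_{F(q)}\|P_{\phi(f(q))})$.

With the original target $F$, this procedure has no guarantee. Take $K=1$, $L\ge1$, uniform queries $(a,b)\in\{\pm1\}^2$, and $F(a,b)=(0.6a,\,0.8b)$. Embed two documents at $(\pm1,0)$, and let $\mathcal F$ consist of the two coordinate maps. The first coordinate gives ${\rm OPT}=0$. Embedding matching prefers the second, outputs $(0,0.8b)$, and retrieves at chance. The canonical target prevents this.

**Corollary 4.1.** *Suppose that ${\rm OPT}(\mathcal F)\le\varepsilon$, where $\varepsilon>0$. Use the canonical target with $\eta=B\sqrt{(1+2B)\varepsilon/2}$, and let $L\ge L_\eta$. Then every minimizer of embedding-only distillation has error at most $B\sqrt{8(1+2B)\varepsilon}$.*

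The proof is in Appendix A.1.

## 5 Lower bounds

All examples in this section use uniform queries, and the softmax examples use the full softmax. Proofs are in Appendix B.

### 5.1 The rates are optimal

The following bounds hold for all heads, including discontinuous ones.

**Theorem 5.1.** *Let $B\ge1$.*

*(a) Let $\varepsilon>0$ and $0<\eta\le B/120$. There is a teacher such that, for every $\eta$-faithful target, some student has $\max_q\varepsilon(q)\le\varepsilon$ and, for every head,*
$$R_{\rm Emb}\ge\frac K{80}\min\Big\{1,\sqrt{B\varepsilon/\eta}\Big\}.$$

*(b) Let $0<\varepsilon\le1/2$. There are a teacher and a student with $\max_q\varepsilon(q)\le\varepsilon$ such that every head has $\mathbb E_q{\rm KL}(P_{F(q)}\|P_{\phi(f(q))})\ge B\varepsilon/160$.*

*(c) Use the logit loss in the maximum norm. Let $N\ge2$ and $0<\varepsilon\le\eta\le B/4$. There is a teacher with $N$ documents such that, for every $\eta$-faithful target, some student has $\max_qe(q)\le\varepsilon$ and, for every head,*
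$$R_{\rm Emb}\ge\frac K{60}\min\Big\{\sqrt{\frac\varepsilon\eta},\ \frac\varepsilon\eta\sqrt{\log N}\Big\}.$$

Parts (a) and (b) match Eq. 1 and Eq. 2. Part (c) matches the better of the two choices in Theorem 3.2. Since $F$ is $\eta$-faithful for every $\eta$, part (a) also rules out a bound for the original target.

The factor $B$ in part (b) has a simple cause. A student that confuses two queries can use its own document encoder to give weight to the documents of both. The inherited index may admit no query embedding that does so.

### 5.2 Linear heads do not suffice

**Proposition 5.2.** *(a) For $B\ge6$, there are a teacher and a student with $\max_q\varepsilon(q)\le3Be^{-2B/3}$ such that every affine head has $\mathbb E_q{\rm KL}(P_{F(q)}\|P_{\phi(f(q))})\ge1$. Every affine head also has $R_{\rm Emb}\ge K/(2B)$ against every $\frac12$-faithful target.*

*(b) In the maximum norm, for every $\varepsilon>0$, there are a teacher and a student with $\max_qe(q)\le\varepsilon$ such that every affine head has $R_{\rm Emb}\ge K/4$ against every $\frac B2$-faithful target.*

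For affine heads, the coefficients of $\varepsilon(q)$ in Eq. 1 and Eq. 2 must therefore be exponential in $B$.

### 5.3 Embedding-only distillation loses a square root

**Theorem 5.3.** *Let $K=1$, $L\ge2$ and $\varepsilon=1/n^2$ for an integer $n\ge17$. There is a teacher such that, for every target, some class $\mathcal F$ has ${\rm OPT}(\mathcal F)\le\varepsilon$ while every minimizer of embedding-only distillation has error at least $\sqrt\varepsilon/352$.*

## 6 Related work

**Distillation for IR.** Kim et al. (2023) introduced the setting studied here and bounded the generalization gap by the embedding misalignment. Later systems train a small query encoder by alignment with a frozen teacher (e.g., Liu et al., 2026). Wikum et al. (2026) show that learning a query encoder for a frozen index can be computationally hard. Our results concern what a student represents and are compatible with such hardness.

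**Identifiability and alignment.** Under a diversity condition, equal softmax outputs force linearly equivalent embeddings (Roeder et al., 2021). Nielsen et al. (2025) show that this conclusion is unstable under KL perturbations. Proposition 5.2(a) uses their idea of rearranging well-separated clusters and adds that changing the target does not help.

The closest positive result is that of Nielsen et al. (2026), who bound a linear dissimilarity by logit distance and by $\sqrt{\rm KL}$. Their KL bound requires equal dimensions. It depends on that dimension, on the smallest output probability, and on a smallest singular value of the label embeddings.

Gupta et al. (2026) align contrastive models whose scores agree on non-degenerate anchors. Maystre et al. (2025) prove a tight $(2k)^{1/4}\sqrt\delta$ bound for orthogonal alignment when Gram matrices differ by $\delta$ in root mean square. These works obtain a simpler map than ours and keep the original embeddings. By Sec. 5, neither feature is compatible with our rates. Nonlinear translation between embedding spaces has been studied empirically by Jha et al. (2025).

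**Stable inverses and Lipschitz extension.** Eq. 3 is related to Tikhonov regularization and to minimum Hellinger distance estimation (Beran, 1977). The proof of Lemma A.2 adapts the duality and Markov chain method of Ball (1992), developed further by Mendel and Naor (2013). They use it to extend Lipschitz maps. We use it to smooth an arbitrary bounded map by local averaging. Theorem 5.1(c) is a cube argument in the style of Enflo (1969).

## 7 Conclusion

A student that matches a teacher's scores encodes a faithful version of the teacher's embeddings. We determined the optimal rate of this implication for the softmax loss and for logit matching in the maximum norm. We also showed that, in the worst case, inheriting the index costs a factor $\Theta(B)$ and dropping the score loss costs a square root.

**Limitations.** We bound the smoothness of the head but not its size. Evaluating Eq. 4 directly would be too slow for serving, and we report no experiments. We have not shown that $L_\eta$, or the power of $B$ in Corollary 4.1, is optimal. Finally, candidate lists must be independent of the query. Some such condition is necessary: if different queries have disjoint lists, a constant query encoder can match every observed score.

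## A Deferred proofs from Sections 3 and 4

### A.1 The softmax loss

We use a standard comparison (Birgé and Massart, 1998). For probability vectors $P,P'$ with the same support,
$$|\sqrt P-\sqrt{P'}|^2\le{\rm KL}(P\|P')\le\Big(2+\log\max\frac P{P'}\Big)|\sqrt P-\sqrt{P'}|^2.\tag{5}$$

**Lemma A.1.** *The map $\Psi$ of Eq. 3 takes values in $\mathbb B$ and is $(1/\tau)$-Lipschitz. For all $u\in\mathcal U$ and all $y$,*
$${\rm KL}(P_u\|P_{\Psi(y)})\le\eta+(4+8B)\,|y-h(u)|^2.$$

*Proof.* Since the projection lies in $\mathcal Z$, there is a finitely supported random $V\in\mathcal U$ with $a(y)=\mathbb Eh(V)$ and $\Psi(y)=\mathbb EV$. In particular, $\Psi(y)\in\mathbb B$.

Projection onto a closed convex set is firmly nonexpansive. Writing $\Delta$ for differences between two inputs, this gives
$$|\Delta a|^2+\tau^2|\Delta\Psi|^2\le2\langle\Delta y,\Delta a\rangle\le|\Delta y|^2+|\Delta a|^2.$$
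Hence $|\Delta\Psi|\le|\Delta y|/\tau$.

Now fix $y$ and $u$, and abbreviate $a=a(y)$, $\Psi=\Psi(y)$ and $h=h(u)$. The optimality condition for the projection, tested at $(h,\tau u)\in\mathcal Z$, gives
$$\langle2y-a,\,h-a\rangle\le\tau^2\langle\Psi,\,u-\Psi\rangle\le\tau^2K^2/4.$$
With $w=h-a$, the left side equals
$$\langle h,w\rangle+|w|^2+2\langle y-h,w\rangle\ \ge\ \langle h,w\rangle-|y-h|^2.$$
Both $h$ and $h(V)$ are unit vectors, so $\langle h,w\rangle=\frac12\mathbb E|h(V)-h|^2$. Therefore
$$\mathbb E|h(V)-h|^2\le\tau^2K^2/2+2|y-h|^2.$$

For $u,v\in\mathbb B$, corresponding scores differ by at most $2B$, so $P_u/P_v\le e^{4B}$. Also, $v\mapsto{\rm KL}(P_u\|P_v)$ is convex. Jensen's inequality and Eq. 5 now yield
$${\rm KL}(P_u\|P_\Psi)\le\mathbb E\,{\rm KL}(P_u\|P_V)\le(2+4B)\big(\tau^2K^2/2+2|y-h|^2\big).$$
Substituting $\tau$ proves the claim. ∎

*Proof of Theorem 3.1.* Define $\tilde F$ and $\phi$ by Eq. 4, and apply Lemma A.1 with $u=F(q)$. The choice $y=h(u)$ shows that $\tilde F$ is $\eta$-faithful. For $y=\sqrt{P^{\rm s}_{f(q)}}$, Eq. 5 gives $|y-h(u)|^2\le\varepsilon(q)$. The Lipschitz bound then gives Eq. 1, and the KL bound gives Eq. 2.

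The derivative of $x\mapsto\sqrt{P^{\rm s}_x}$ in a unit direction $z$ has squared norm $\frac14\mathbb E_\nu{\rm Var}\langle z,g(d)\rangle\le K^2/4$. Here the variance is under the student's softmax on the list. Thus $\phi$ has Lipschitz constant at most $K/(2\tau)=L_\eta$. ∎

*Proof of Corollary 4.1.* The heads of Theorem 3.1 are feasible. Hence any minimizer satisfies
$$\mathbb E_q|\phi(f(q))-\tilde F(q)|^2\le B(1+2B)\varepsilon/\eta.$$
The function $\ell(v)={\rm KL}(P_{F(q)}\|P_v)$ is nonnegative on $\mathbb R^k$. Its Hessian is an average of covariance matrices of $G(d)$, so it is at most $BI$. It follows that $|\nabla\ell|^2\le2B\ell$, and so
$$\ell(v+z)\le\ell(v)+\sqrt{2B\ell(v)}\,|z|+\tfrac B2|z|^2\le2\ell(v)+B|z|^2.$$
Take $v=\tilde F(q)$ and $v+z=\phi(f(q))$, and average over $q$. The error is at most $2\eta+B^2(1+2B)\varepsilon/\eta$, which equals the stated bound. ∎

### A.2 Logit losses

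**Lemma A.2 (Local smoothing).** *Let $(X,\rho)$ be a finite metric space with Markov type 2 constant $M$. Let $V:X\to\mathbb B$ be any map, and let $\lambda>0$. There is a Markov kernel $T$ on $X$ such that, for all $x,x'$,*
$$\sum_yT(x,y)\rho(x,y)^2\le\lambda^2,\qquad|TV(x)-TV(x')|\le\frac{MK}\lambda\rho(x,x').$$

*Proof.* Give nonnegative weights $a_x$ to points and $b_{xy}$ to unordered pairs of distinct points. Let their totals be $\alpha$ and $\beta$, with $\alpha+\beta=1$. Put $c_{xy}=b_{xy}/\rho(x,y)^2$ and
$$J(T)=\frac1{\lambda^2}\sum_{x,y}a_xT(x,y)\rho(x,y)^2+\frac{\lambda^2}{M^2K^2}\sum_{\{x,y\}}c_{xy}|TV(x)-TV(y)|^2.$$
This is convex in $T$ and linear in the weights. By the minimax theorem, it suffices to show that $\min_TJ(T)\le1$ for each choice of weights. By continuity, we may assume that all weights are positive.

Define $(\mathcal Lv)(x)=a_x^{-1}\sum_{y\ne x}c_{xy}(v(x)-v(y))$. This operator is self-adjoint and positive semidefinite on $\ell_2(a)$, with quadratic form $\sum_{\{x,y\}}c_{xy}|v(x)-v(y)|^2$. Take $T=e^{-t\mathcal L}$ with $t=\lambda^2/(2M^2)$.

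For large $\theta$, the matrix $S=I-\mathcal L/\theta$ is a Markov kernel reversible with respect to $a$. It satisfies $\sum_{x,y}a_xS(x,y)\rho(x,y)^2=2\beta/\theta$. Moreover, $T=\mathbb E\,S^m$, where $m$ is Poisson with mean $\theta t$. Markov type therefore bounds the first term of $J(T)$ by $2M^2t\beta/\lambda^2=\beta$.

By the spectral theorem, the sum in the second term is at most
$$\sup_{z\ge0}ze^{-2tz}\cdot\sum_xa_x|V(x)|^2\le\frac{\alpha K^2}{2t}.$$
So the second term is at most $\alpha$, and $J(T)\le1$. ∎

*Proof of Theorem 3.2.* For $y\in\mathbb R^{\mathcal D}$, let $\delta(y)=\min_{u\in\mathbb B}\|Gu-y\|$, and let $V(y)$ attain the minimum. We claim that there is $\Psi:\mathbb R^{\mathcal D}\to\mathbb B$ with
$$\|G\Psi(x)-x\|\le\delta(x)+\eta,\qquad|\Psi(x)-\Psi(x')|\le K\omega(\|x-x'\|).\tag{6}$$
Each constraint is closed and involves at most two values of $\Psi$. By Tychonoff's theorem, it suffices to satisfy Eq. 6 on each finite set $X$.

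For any kernel $T$ on $X$, we have
$$\|G\,TV(x)-x\|\le\sum_yT(x,y)\big(\delta(y)+\|y-x\|\big)\le\delta(x)+2\sum_yT(x,y)\|y-x\|.$$
For the linear $\omega$, apply Lemma A.2 with $\rho(x,y)=\|x-y\|$ and $\lambda=\eta/2$. For the square-root $\omega$, apply it with $\rho(x,y)=\|x-y\|^{1/2}$ and $\lambda=\sqrt{\eta/2}$. The latter metric has Markov type 2 with constant 1, by the triangle inequality and stationarity. In both cases $\sum_yT(x,y)\|y-x\|\le\eta/2$, so $\Psi=TV$ satisfies Eq. 6 on $X$.

Set $\tilde F(q)=\Psi(GF(q))$ and $\phi(x)=\Psi(gx)$. All assertions follow from Eq. 6, since $\delta(GF(q))=0$ and $\delta(gf(q))\le e(q)$. ∎

*Proof of Corollary 3.3.* Take $\tilde F$ and $\phi$ from Theorem 3.2, using the maximum norm and the square-root $\omega$. Now exchange queries and documents, and treat $\tilde F$ as the index. Eq. 6 gives a map $\Psi':\mathbb R^{\mathcal Q}\to\mathbb B$.

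Let $y_d=(\langle F(q),G(d)\rangle)_q$. Set $\tilde G(d)=\Psi'(y_d)$ and $\psi(z)=\Psi'((\langle f(q),z\rangle)_q)$. The vector $G(d)$ shows that $\delta(y_d)\le\eta$. The two parts of Eq. 6 then give the score bound $2\eta$ and the alignment bound. ∎

## B Deferred proofs from Section 5

Given a matching $\mathcal M$ on $\mathcal Q$, a *merged student* assigns both ends of each pair the teacher embedding of one end. It keeps all other teacher embeddings and uses $g=G$. For any head and target, the triangle inequality gives
$$R_{\rm Emb}\ge\frac1{|\mathcal Q|}\sum_{\{q,q'\}\in\mathcal M}|\tilde F(q)-\tilde F(q')|.\tag{7}$$

### B.1 Proof of Theorem 5.1

For (a) and (b), take $k=1$. Embed two documents at $\pm K$ and $W\ge2e^B$ documents at $0$. Write $p_t$ for the softmax at the query embedding $t/K$. Its log-partition function is $A(t)=\log(W+2\cosh t)$. For $0\le t\le B$,
$$\frac{e^t}{4W}\le A''(t)=\frac{2W\cosh t+4}{(W+2\cosh t)^2}\le\frac{2e^t}W.$$

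For $0\le s\le t\le B$, it follows that
$${\rm KL}(p_s\|p_t)=\int_s^t(t-w)A''(w)\,dw\le\frac4W\big(e^{t/2}-e^{s/2}\big)^2.\tag{8}$$
Here we used $e^x-1-x\le2(e^{x/2}-1)^2$ for $x\ge0$, which follows by comparing power series.

For every $v\le B/2$,
$${\rm KL}(p_B\|p_v)\ge\int_{B/2}^B\Big(w-\frac B2\Big)\frac{e^w}{4W}\,dw=\frac{e^B}{4W}\Big(\frac B2-1+e^{-B/2}\Big)>\frac{Be^B}{40W}.\tag{9}$$
The last step holds because $(B/2-1+e^{-B/2})/B$ is increasing and exceeds $1/10$ at $B=1$. Both estimates have mirror images under $t\mapsto-t$.

**Part (a).** Take $W=\lfloor Be^B/(40\eta)\rfloor$. Then $W\ge2e^B$ and $e^B/W\le80\eta/B$. Let $n=\lceil\sqrt{320\eta/(B\varepsilon)}\rceil$. The queries are $j=-n,\dots,n$, with $F(j)=t_j/K$, where
$$t_{-j}=-t_j,\qquad e^{t_j/2}=1+\tfrac jn\big(e^{B/2}-1\big)\quad(0\le j\le n).$$

By Eq. 9, an $\eta$-faithful target has $\tilde F(n)>K/2$ and $\tilde F(-n)<-K/2$. The edges $\{j,j+1\}$ split by parity into two matchings. On one of them, the absolute differences of $\tilde F$ sum to at least $K/2$.

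Merge along that matching, keeping the endpoint with larger $|j|$. By Eq. 8, every query has $\varepsilon(q)\le4e^B/(Wn^2)\le\varepsilon$. By Eq. 7,
$$R_{\rm Emb}\ge\frac K{4n+2}\ge\frac K{72\sqrt{\eta/(B\varepsilon)}+6},$$
which implies the claim.

**Part (b).** Take $W=\lceil e^B/\varepsilon\rceil$ and two queries with teacher embeddings $\pm K$. The student embeds both queries and both special documents at $K$, and all other documents at $0$.

Every student score is at least the corresponding teacher score. Thus $\varepsilon(q)$ is at most the difference of the log-partition functions, which is at most $e^B/W\le\varepsilon$. Any head gives both queries the same embedding. By Eq. 9 or its mirror image, one of them then has KL error at least $Be^B/(40W)\ge B\varepsilon/80$. Averaging over the two queries proves the claim.

**Part (c).** Let $k=\min\{\lfloor\log_2N\rfloor,\lfloor\eta/\varepsilon\rfloor\}$ and $n=\lceil8\eta/(k\varepsilon)\rceil$. Take $\mathcal Q=\{-1,-1+\frac2n,\dots,1\}^k$ and $\mathcal D=\{\pm1\}^k$, with duplicates added to reach $N$ documents. Set
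$$F(q)=\frac{Kq}{\sqrt k},\qquad G(d)=\frac{4\eta\,d}{K\sqrt k}.$$

Write the target as $\tilde F(q)=Kv(q)/\sqrt k$. Faithfulness says that $\|v(q)-q\|_1\le k/4$. So some coordinate $i$ has $\mathbb E_q|v_i(q)-q_i|\le1/4$. Let $\bar q$ be $q$ with coordinate $i$ negated. Since $\mathbb E_q|q_i|\ge1/2$,
$$\mathbb E_q|v_i(q)-v_i(\bar q)|\ge1/2.$$
Hence the total variation of $v_i$ along a grid line in direction $i$ is at least $1/2$ on average over such lines.

Split the edges in direction $i$ by parity into two matchings, and merge along one that carries at least half of this variation. The student has $e(q)\le8\eta/(nk)\le\varepsilon$. By Eq. 7 and the bound $n+1\le10\eta/(k\varepsilon)$,
$$R_{\rm Emb}\ge\frac K{4\sqrt k\,(n+1)}\ge\frac{K\varepsilon\sqrt k}{40\eta}.$$
The claim follows because $k\ge\frac12\min\{\log N,\eta/\varepsilon\}$. ∎

### B.2 Proof of Proposition 5.2

**Part (a).** Identify $\mathbb R^2$ with $\mathbb C$, and let $\zeta=e^{2\pi i/5}$. On $\mathcal Q=\mathcal D=\mathbb Z_5$, set
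$$F(j)=G(j)=K\zeta^{2j},\qquad f(j)=g(j)=K\zeta^j.$$
Let $c_1=\cos(2\pi/5)<0.31$ and $c_2=\cos(4\pi/5)$. The two models have the same partition function $Z\ge e^B$, so
$$\varepsilon(j)=2B(c_1-c_2)\big(e^{Bc_1}-e^{Bc_2}\big)/Z\le3Be^{-2B/3}.$$

For $B\ge6$, the teacher puts mass at least $0.93$ on document $j$. Its entropy is then below $0.6$, so ${\rm KL}(P_{F(j)}\|P_0)\ge\log5-0.6\ge1$. By symmetry, the mean of $G(d)$ is $0$ under $P_0$ and is $\kappa G(j)$ under $P_{F(j)}$, for a common $\kappa\in(0,1]$. Convexity at $v=0$ gives
$${\rm KL}(P_{F(j)}\|P_v)\ge1-\kappa\langle v,G(j)\rangle.\tag{10}$$

An affine head has the form $z\mapsto\alpha z+\beta\bar z+\gamma$. Summing roots of unity shows that $\sum_j\langle\phi(f(j)),G(j)\rangle=0$. Eq. 10 then gives mean error at least 1.

Eq. 10 also shows that a $\frac12$-faithful target has $\langle\tilde F(j),G(j)\rangle\ge1/2$. By Cauchy–Schwarz, $KR_{\rm Emb}\ge1/2$.

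**Part (b).** Let $\mathcal Q=\mathcal D=[N]$ and $F(j)=G(j)=K\mathbf e_j$, where $\mathbf e_j$ is a standard basis vector. Random sign vectors and Hoeffding's inequality give unit vectors $x_1,\dots,x_N$ in dimension $r=O(1+B^2\varepsilon^{-2}\log N)$ with $|\langle x_i,x_j\rangle|\le\varepsilon/B$ for $i\ne j$. Set $f(j)=g(j)=Kx_j$, so that $e(j)\le\varepsilon$. Choose $N$ large enough that $r+1\le N/16$.

Let $\Pi$ be the orthogonal projection onto the span of the range of the affine head. Its rank is at most $r+1$. A $\frac B2$-faithful target satisfies
$$K/2\le\langle\tilde F(j),\mathbf e_j\rangle\le K|\Pi\mathbf e_j|+|\tilde F(j)-\phi(f(j))|.$$
The mean of $|\Pi\mathbf e_j|$ is at most $\sqrt{(r+1)/N}\le1/4$, so $R_{\rm Emb}\ge K/4$. ∎

### B.3 Proof of Theorem 5.3

Let $\mathcal Q=\{\pm1\}^2\times[n]$ and $\mathcal D=\{\pm1\}^2$. Set $F(a,b,m)=\frac12(a,b)$ and $G(d)=\frac12(d_1,d_2/\sqrt n)$. Up to a constant, the log-partition function is $\log\cosh(u_1/2)+\log\cosh(u_2/(2\sqrt n))$. On $[-\frac12,\frac12]$, the second derivative of $\log\cosh$ lies in $[\frac34,1]$. Hence, for $u,v\in\mathbb B$,
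$$\frac{D(u,v)}{11}\le{\rm KL}(P_u\|P_v)\le\frac{D(u,v)}8,\qquad D(u,v)=(u_1-v_1)^2+\frac{(u_2-v_2)^2}n.\tag{11}$$

For a matching $\mathcal M$, let $\pi$ send both ends of each pair to one of them and fix all other queries. Put
$$f_{\mathcal M}(q)=\big(F(\pi(q)),\ \mathbf e_{\pi(q)}/\sqrt2\big).$$
These embeddings have norm 1, and distinct ones are at distance at least 1. By Kirszbraun's extension theorem and projection onto $\mathbb B$, any assignment of values in $\mathbb B$ to them extends to a 2-Lipschitz head. The least possible *sum* of squared embedding errors for $f_{\mathcal M}$ is therefore
$$\tfrac12\sum_{\{q,q'\}\in\mathcal M}|\tilde F(q)-\tilde F(q')|^2.\tag{12}$$
Let $\xi(q)$ be the second coordinate of $\tilde F(q)-F(q)$.

**Case 1: $\mathbb E_q\xi^2\ge1/32$.** Take $\mathcal F=\{f_\emptyset\}$. The document encoder $g=(G,0)$ gives ${\rm OPT}=0$. Every minimizer outputs $\tilde F$ exactly, so its error is at least $1/(352n)$ by Eq. 11.

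**Case 2: $\mathbb E_q\xi^2<1/32$.** Consider the $2n$ pairs $\{(a,1,m),(a,-1,m)\}$. By Markov's inequality, the mean of $\xi^2$ is at most $1/16$ on at least $n$ of them. On each such pair, the two targets are at distance at least $1/2$.

Let $\mathcal M_1$ consist of 17 such pairs. Let $\mathcal M_2$ consist of the single pair $\{(1,1,1),(-1,1,1)\}$. Take $\mathcal F=\{f_{\mathcal M_1},f_{\mathcal M_2}\}$. Using $f_{\mathcal M_1}$ with $g=(G,0)$, Eq. 11 gives
$${\rm OPT}\le\frac{17}{4n}\cdot\frac1{8n}\le\varepsilon.$$

However, Eq. 12 is at least $17/8$ for $\mathcal M_1$ and at most $2$ for $\mathcal M_2$. Every minimizer therefore uses $f_{\mathcal M_2}$. It gives the same output to two queries whose teacher embeddings have first coordinates $\pm\frac12$. By Eq. 11, its error is at least $\frac1{4n}\cdot\frac1{11}\cdot\frac12=\frac1{88n}$.

In both cases the error is at least $\sqrt\varepsilon/352$. ∎
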